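# SINGLE-SWAP ALGORITHM FOR SPHERICAL $k$-MEANS PROBLEM WITH PENALTY REMAINS PSPACE-HARD UNDER GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Single-swap local search gives a constant approximation for the spherical $k$-means problem with penalties. Its polynomial running time rests on ignoring tiny improvements. One might hope that noise in the data makes this precaution unnecessary, as it does for Lloyd's algorithm. We construct unweighted instances on which the algorithm makes $2^{n^{\Omega(1)}}$ swaps with high probability, even after every node receives Gaussian noise as long as the node itself. No adversarial initial solution is needed: the bound holds for random, $k$-means++ and greedy initialization. Moreover, predicting the output on the perturbed instance is PSPACE-hard under randomized reductions. In the proof, the local search measures the noise and cancels it, one binary digit after another.

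## 1. Introduction.

Clustering is usually applied to measured data, whose last digits carry no information. The standard model is the $k$-means problem. For a set $\mathcal N$ of $n$ nodes in $\mathbb R^D$, it asks for

$$\min_{|S|\le k}\ \sum_{j\in\mathcal N}\min_{c\in S}\|j-c\|^2 .$$

Lloyd's algorithm is the best-known heuristic for this problem. Vattani [17] shows that it can take exponential time, and Roughgarden and Wang [14] show that predicting its output is PSPACE-complete. Noise destroys both phenomena. In the smoothed model of Spielman and Teng [16], where every node is perturbed by a Gaussian vector, Arthur et al. [2] prove a polynomial bound on the running time.

Approximation guarantees come from other methods. Arthur and Vassilvitskii [3] introduce $k$-means++ seeding, Kanungo et al. [8] analyze local search by swaps, and Anand et al. [1] reach the ratio $3+\ln2+\epsilon$ by dual fitting. Local search also handles the variant in which a node may be left out at a penalty [18]. For nodes on the unit sphere with penalties, Wu et al. [19] obtain the ratio $4(11+4\sqrt7)+\epsilon$. Their algorithm repeatedly makes the best exchange of a center for a data node. This is also the swap phase of the widely used method PAM [10]. To get polynomial time, they stop when the improvement becomes small.

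Without such a stopping rule, Brauer [5] proves exponential running time and PSPACE-completeness for weighted, unperturbed instances. For perturbed instances, the closest work is that of Michel and Scott [13] on the 3-FLIP algorithm for Max-Cut. They show that *some* execution is superpolynomially long. This execution is selected by solving subset-sum problems on the perturbed weights, and they note that the greedy pivot rule avoids it. Here lies the difficulty for a fully specified algorithm. A very long run needs extremely small gains. After perturbation these are rare coincidences, and nobody is there to steer the algorithm towards them.

In this work, we show that the algorithm of [19] can be made to find these coincidences by itself. On suitable perturbed instances, and from any of the usual initial solutions, it makes $2^{n^{\Omega(1)}}$ swaps and decides a prescribed PSPACE problem (Theorem 4.7). The result includes the case without penalties. To our knowledge, it is the first PSPACE-hardness result for a local search algorithm that survives Gaussian perturbation.

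Several ingredients are borrowed. Tuning gains by Lueker's theorem [12] is the idea of [13]. Encoding a Boolean variable by two nodes follows [5], and alternating registers are standard in the theory of local search [11, 15]. Lemma 4.1 uses level-by-level cancellation in the manner of [4, 9], and Lemma 4.3 uses dithering [7]. The new element is a feedback loop. More known digits of the noise allow a longer computation, which solves a finer subset-sum problem, which reveals the next digit.

Section 2 defines the problem and the noise. Section 3 recalls the algorithm, Section 4 contains the analysis, and Section 5 concludes.

## 2. Preliminary.

In the spherical $k$-means problem with penalties (Sph-$k$-MP), the nodes are unit vectors in $\mathbb R^D$, the distance is $d(a,b)=1-\langle a,b\rangle$, and node $j$ has a penalty $p_j\ge0$. A center set $S\subseteq\mathcal N$ has $\mathrm{Cost}(S)=\sum_j\min\{p_j,d(j,S)\}$. Equivalently,

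$$\mathrm{Cost}(S)=n-|S|-\mathrm{Sim}(S),\qquad \mathrm{Sim}(S)=\sum_{j\notin S}\max\Big\{1-p_j,\ \max_{c\in S}\langle j,c\rangle\Big\}. \tag{1}$$

Penalties $p_j\ge2$ give the problem without penalties.

The *$\sigma$-perturbation* replaces each node $j$ by

$$\tilde j=\frac{j+\sigma g_j}{\|j+\sigma g_j\|},$$

where the $g_j\sim N(0,I/D)$ are independent. For $\sigma=1$, the noise has about the same length as the node.

Logarithms are binary. We use the following theorem of Lueker [12], in the form given in [6, Theorem 1].

**Theorem 2.1.** *There is a constant $C_0$ with the following property. Let $0<\epsilon<1/3$, and take at least $C_0\log(1/\epsilon)$ independent uniform numbers in $[-1,1]$. With probability at least $1-\epsilon$, every number in $[-1,1]$ is within $\epsilon$ of one of their subset sums.*

## 3. Single-swap algorithm.

We study the algorithm of [19], run until it reaches a local optimum. Ties are broken by a fixed order on the swaps.

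**Algorithm 1:**

**Step 0** Take an initial set $S\subseteq\mathcal N$ of $k$ centers.

**Step 1** Among the sets $S\setminus\{c\}\cup\{j\}$ with $c\in S$ and $j\in\mathcal N\setminus S$, let $S'$ have the least cost.

**Step 2** If $\mathrm{Cost}(S')<\mathrm{Cost}(S)$, put $S:=S'$ and return to Step 1. Otherwise output $S$.

Three choices are common in Step 0. The *random* start is a uniform $k$-subset. The *$k$-means++* start draws the first center uniformly and each later one with probability proportional to its current cost. The *greedy* start, called BUILD in [10], adds $k$ times the node that gives the least cost.

## 4. Analysis.

Fix a language $\mathcal L\in\mathrm{PSPACE}$ and a word $\omega$ of large length $m$. Take a polynomial-space decider for $\mathcal L$ which first idles for $2^m$ steps. Choose $b=m^{O(1)}$, $b\ge m$, so that the decider uses at most $b$ cells and $2^{b/2}$ steps. Constants may depend on $\mathcal L$. We use the following notation.

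- A *grid number* is a multiple of $2^{-3b}$.
- *Steepest descent* on a function of Boolean variables repeatedly makes the single flip that decreases it most.
- $x$ is a vector of $b^{O(1)}$ Boolean variables, and $\mathrm{Halt}(x)$ is a predicate of three of them. Both are specified in Lemma 4.2, together with a constant $r$.
- $C$ ranges over the $\mu=b^{O(1)}$ sets of at most $r$ indices of $x$, and $x^C=\prod_{v\in C}x_v$.
- $z$ is a vector of Boolean *switches*, divided into sets $J_C$. For real numbers $c_C$ and $\delta_j$, put
$$P(x,z)=\sum_C x^C\Big(c_C+\sum_{j\in J_C}\delta_jz_j\Big),\qquad \delta(I)=\sum_{j\in I}\delta_j .$$
- $\mathrm{Sign}(x,z)$ reports the sign of $P(x,z)$, always putting zero on the same side.
- $\mathrm{Run}(x,z)$ performs steepest descent on $P(\cdot,z)$ from $x$ and returns the first vector that satisfies Halt.

Lemmas 4.1–4.4 show that polynomially many calls to Sign and Run decide whether $\omega\in\mathcal L$, even if only $O(\log b)$ digits of the coefficients of $P$ are known in advance. Lemmas 4.5 and 4.6 make Algorithm 1 carry out these calls.

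We begin with a subset-sum algorithm whose running time is much smaller than its inverse error.

**Lemma 4.1.** *There are a constant $\Lambda$, a number $M=b^{O(1)}$ and a deterministic algorithm* Solve *with the following properties. Given an integer $s\in[5\Lambda,b]$, grid numbers $u_1,\dots,u_M\in[-2,2]$ and a grid target $t\in[-10,10]$, it returns an index set $I$ in time $2^{s/4}b^{O(1)}$ and space $b^{O(1)}$. Call $u$ good if $|\sum_{j\in I}u_j-t|\le2^{-s}$ for every target. Then a uniform grid vector $u\in[-1,1)^M$ is good with probability $1-O(M2^{-s/\Lambda})$.*

**Proof.** Put $\Lambda=\max\{4,\lceil8C_0\rceil\}$, $B=2^{\lceil s/\Lambda\rceil}$ and $\beta=\lceil2C_0\log B\rceil\le s/4+O(1)$. For $0\le i<\Lambda$, let $U_i$ be the uniform law on the grid numbers in $[-B^{-i},B^{-i})$.

Call a block of $\beta$ numbers *dense at level $i$* if its subset sums approximate all of $[-B^{-i},B^{-i}]$ within $2B^{-i-2}$. By Theorem 2.1, a block of independent samples from $U_i$ is dense with probability at least $1-B^{-2}$. The factor 2 absorbs the rounding to the grid.

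Take such a block and one more sample $X$ from $U_i$, where $i<\Lambda-1$. Cut $[-B^{-i},B^{-i})$ into $B$ equal half-open intervals, and let $X^\circ$ be the midpoint of the one containing $X$. Then $X-X^\circ$ has law $U_{i+1}$ and is independent of $X^\circ$ and the block. Find the subset sum closest to $-X^\circ$ by exhaustive search, and add it to $X$. For a dense block, the result is $X-X^\circ$ plus an independent grid shift of size at most $2B^{-i-2}$. Its law is therefore within total variation distance $O(1/B)$ of $U_{i+1}$.

Apply this construction recursively to disjoint inputs. Form ten blocks of level 0 and one block of each level $1,\dots,\Lambda-1$. Some $M=O(b^\Lambda)$ inputs suffice for every $s$, and all these blocks are dense with probability $1-O(M/B)$.

Given $t$, approximate $t/10$ in each block of level 0. The remaining error is at most $20B^{-2}\le B^{-1}$. The block of level $i$ reduces an error of at most $B^{-i}$ to at most $B^{-i-1}$. The final error is at most $B^{-\Lambda}\le2^{-s}$. There are $O(M)$ searches, each over $2^\beta$ subsets. $\square$

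Fix one Turing machine $\mathcal M$, with a tape of length $b^{O(1)}$, which runs either Solve or the decider according to its input. The next lemma simulates $T$ steps with coefficients only linear in $T$.

**Lemma 4.2.** *One can choose $x$, $r$ and* Halt *so that the following holds for every $T=2^h$ with $2\le h<b$. In time $b^{O(1)}$ one can compute a multilinear polynomial $\Phi_T(x)$ of degree at most $r$, whose coefficients are integers bounded in absolute value by a power of two $\Omega_T=Tb^{O(1)}$. Suppose that, up to an additive constant, $\Psi$ differs from $\Phi_T$ by less than $1/2$ everywhere. If $\mathcal M$ halts on an input within $T$ steps, then steepest descent on $\Psi$, started from an encoding of this input, reaches* Halt*. At that moment $x$ contains the output, and there have been at least as many flips as steps of $\mathcal M$.*

**Proof.** Encode a configuration of $\mathcal M$ cell by cell. We may assume that halting is indicated by one fixed bit and that a halting configuration is its own successor. Append counter bits $\alpha_i,\beta_i$ for $0\le i\le b$, initially zero, with the simultaneous update

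$$\alpha_i\leftarrow\alpha_i\oplus\beta_i,\qquad \beta_{i+1}\leftarrow\alpha_i\beta_i,\qquad \beta_0\leftarrow1 .$$

Barring overflow, this increases $\sum_i2^i(\alpha_i+\beta_i)$ by one. One step of the machine and the counter is a map $f:\{0,1\}^w\to\{0,1\}^w$ in which each output bit depends on $O(1)$ input bits. Put $\mathrm{val}=\sum_{i\le h}2^i(\alpha_i+\beta_i)\le4T$.

The vector $x$ consists of registers $A_0,A_0',A_1,A_1'\in\{0,1\}^w$ and bits $e,e'$. Call $A_e,A_e'$ active and the other two registers passive. Let dis be the Hamming distance between the active registers. Let mis be the sum of the Hamming distances from the passive registers to $f(A_e)$. With $\chi=[e\ne e']$, $\lambda=2w+1$ and $H=20\lambda T$, define

$$\Phi_T=-\lambda\big(2\,\mathrm{val}(A_e)+\chi\big)+(1+H\chi)\,\mathrm{mis}+H\,\mathrm{dis}.$$

This is a sum of $O(w)$ functions of $O(1)$ variables, which gives the bounds on the degree and the coefficients. Let Halt mean that $e=e'=0$ and that $A_0$ is halting. Start with the initial configuration in $A_0$ and $A_0'$, and zeros elsewhere.

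We maintain three conditions:

- both active registers hold the configuration at some time $t\le T+1$;
- all counter bits of index above $h$ are zero;
- $\chi=1$ implies $\mathrm{mis}=0$.

Flipping an active bit raises $\Phi_T$ by at least $H-2\lambda T-2w>0$. For the other flips there are two cases.

*Case 1: $\chi=0$.* Flipping a passive bit changes $\Phi_T$ by $-1$ if it corrects a mismatch, and by $+1$ otherwise. Flipping $e'$ changes it by $H\,\mathrm{mis}-\lambda$, which is negative if $\mathrm{mis}=0$ and positive otherwise. Now flip $e$. If dis or mis is then positive, $\Phi_T$ rises by at least $H-8\lambda T-2\lambda>0$. If both vanish, the old active configuration is the image under $f$ of the new one. So val drops by one, and $\Phi_T$ rises by at least $\lambda-2w=1$.

*Case 2: $\chi=1$.* Flipping a passive bit or $e'$ raises $\Phi_T$. Flipping $e$ activates the configuration at time $t+1$ and lowers $\Phi_T$ by at least $\lambda-2w=1$.

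Until Halt holds, there is thus an improving flip, and every improving flip preserves the three conditions. Every flip changes $\Phi_T$ by a nonzero integer, so $\Psi$ has the same improving flips. The claim follows. $\square$

We now fix the switches and the parameters. Put

$$\rho=3M^2\mu b^2,\qquad K=Mb^2\rho^2,\qquad \Delta=\rho2^{-s},\qquad \gamma=2^{-s-r-5}.$$

Each $J_C$ with $C\neq\emptyset$ is one *group* of $M$ switches. The set $J_\emptyset$ consists of four such groups, $K$ *dither switches*, and a *unit switch* $0$ with $\delta_0=1$. We write $\delta$ for the vector of all $\delta_j$ with $j\neq0$.

Choose $s_0=O(\log b)$, $s_0\ge 5\Lambda$, so large that for $s_0\le s\le b$ the machine runs Solve within $2^{s/2}$ steps and

$$12\Delta^2\le\gamma,\qquad \Delta+M2^{-s/\Lambda}\le\frac1{\mu b^2},\qquad 4\Delta\mu\,\Omega_{T_s}<1,\quad\text{where }T_s=2^{\lceil s/2\rceil+1}. \tag{2}$$

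This is possible because each requirement follows from an inequality $b^{O(1)}\le2^{\Omega(s)}$. We always assume that $|c_C|\le2^{-s_0}$.

An *$s$-estimate* consists of grid numbers $\hat\delta_j$ for the switches in groups and $\hat c_C$ for $C\ne\emptyset$, all with error at most $2^{-s}$. An input $u$ of Solve is *$s$-accurate* for a group if the returned set satisfies $|\delta(I)-t|\le\Delta$ for every target $t$.

The error $\Delta$ is much larger than $2^{-s}$. Nevertheless, such sets allow us to improve the estimate.

**Lemma 4.3.** *Let the entries of $\delta$ be independent and uniform in $[-1,1]$. With probability at least $1-2^{-b}$, the following holds simultaneously for all $s_0\le s\le b$ and all choices of the $c_C$. From any $s$-estimate and any $s$-accurate inputs for the groups, an $(s+1)$-estimate can be computed in time $b^{O(1)}$, counting each call to* Sign *or* Solve *as one step.*

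**Proof.** For a setting $\pi=(x,z)$ and a set $I\subseteq J_\emptyset$ of switches that are off, let $\pi+I$ be the setting with these switches turned on. Then $P(\pi+I)=P(\pi)+\delta(I)$.

We first measure small differences, using one group of $J_\emptyset$ as a ruler. For $t\in3\Delta\mathbb Z\cap[-10,10]$, let $I_t$ be the set returned for the target $-t$. The marks $-\delta(I_t)$ are within $\Delta$ of $t$, so they increase with $t$. Suppose that the ruler is off in $\pi$ and that $v=P(\pi)\in[-9,9]$. Then $\mathrm{Sign}(\pi+I_t)$ compares $v$ with a mark. Binary search finds the label $Q(v)$ of the last mark reported below $v$. The function $Q$ is nondecreasing, and $|Q(v)-v|\le4\Delta$.

For $|v|\le8$, with $i$ ranging over the dither switches, put

$$\bar Q(v)=\frac1K\sum_i\big(Q(v+\delta_i)-\delta_i\big),\qquad \theta(v)=\frac12\int_{v-1}^{v+1}\big(Q(\xi)-\xi\big)\,d\xi .$$

The function $\theta$ is $4\Delta$-Lipschitz. Condition on all entries of $\delta$ other than the dithers. Then $Q$ is determined by $s$, the group and the input of Solve, so there are $2^{O(Mb)}$ possibilities for it. For each of them and each fixed $v$, Hoeffding's inequality gives

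$$\Pr\big[\,|\bar Q(v)-v-\theta(v)|>\gamma\,\big]\le2\exp\Big(-\frac{K\gamma^2}{32\Delta^2}\Big)=2^{-\Omega(Mb^2)}.$$

Take a union bound over $Q$ and over the multiples of $\gamma$ in $[-8,8]$. Since $\bar Q$ is monotone, with probability at least $1-2^{-b}$ we have $|\bar Q(v)-v-\theta(v)|\le3\gamma$ for all $Q$ and all $|v|\le 8$. On this event,

$$|v-v'|\le3\Delta\ \Longrightarrow\ \big|\bar Q(v)-\bar Q(v')-(v-v')\big|\le6\gamma+12\Delta^2\le7\gamma. \tag{3}$$

We can compute $\bar Q(v)-\bar Q(v')$ by turning on one dither switch at a time, because the unknown terms $-\delta_i$ cancel.

Next we measure large differences. Let $v=P(\pi)-P(\pi')$, where all switches outside one group are off in $\pi$ and $\pi'$, and $|P(\pi)|,|P(\pi')|\le2$. Suppose that we know a grid number $\hat v\in[-1,1]$ within $\Delta$ of $v$. Choose $\varepsilon=\pm1$ so that $\hat v_1=2\hat v-\varepsilon\in[-1,1]$.

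Three other groups of $J_\emptyset$ are available. In the first, find a set $I$ for the target $\hat v$. In the second, find a set $I'$ for the target $\hat v_1$. Then

$$a=v-\delta(I),\qquad a'=v+\delta(I)-\varepsilon-\delta(I')$$

have absolute value at most $3\Delta$. Each is a difference of two values of $P$ in $[-8,8]$, with the unit switch supplying $\varepsilon$. Using the third group as the ruler, (3) determines both within $7\gamma$. Moreover,

$$v=\tfrac12\,(a+a'+\varepsilon+v_1),\qquad v_1=\delta(I').$$

The quantity $v_1$, with the estimate $\hat v_1$, has the same form as $v$. Repeat this step $\lceil\log(\Delta/\gamma)\rceil$ times and replace the last quantity by its estimate. This determines $v$ within $14\gamma+\gamma=15\gamma$.

Let $1_C$ be the indicator vector of $C$. Apply the procedure to $P(1_C,0)-P(0,0)$ for each $C\neq\emptyset$. Also apply it to each $\delta_j$ in a group of $J_C$, which is the effect of turning on $j$ at $(1_C,0)$. The $s$-estimate, truncated to $[-1,1]$, supplies $\hat v$ in both cases. Inclusion–exclusion recovers each $c_C$ with $C\ne\emptyset$ within $15\gamma2^r=\frac{15}{32}2^{-s}$. Rounding to the grid gives an $(s+1)$-estimate. $\square$

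The following procedure closes the feedback loop.

**Algorithm 2:**

**Step 0** Start with $s=s_0$ and a given $s_0$-estimate.

**Step 1** For each switch in a group, put $u_j=\hat\delta_j+\xi_j$, where $\xi_j$ is a fresh uniform grid number of absolute value at most $\eta=M\mu b^22^{-s}$. These are the inputs of Solve in this round.

**Step 2** For each $C\neq\emptyset$, let $\phi_C$ be the coefficient of $x^C$ in $\Phi_{T_s}$. Apply Solve to $J_C$ with the target $\phi_C/\Omega_{T_s}-\hat c_C$. Store the resulting switch vector $z^s$.

**Step 3** Compute an $(s+1)$-estimate by Lemma 4.3. If $s<b$, increase $s$ by one and return to Step 1.

**Step 4** Execute the decider on $\omega$ by one call to Run with the switches $z^b$, and output its answer.

In round $s_0$, Solve is executed directly, in time $b^{O(1)}$. In each later round, it is executed by calls to Run with the switches $z^{s-1}$. Hence Algorithm 2 takes time $b^{O(1)}$ apart from its calls to Sign and Run. These calls can follow a fixed schedule.

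**Lemma 4.4.** *Suppose that the law of $\delta$ is within total variation distance $1/b$ of the uniform law of Lemma 4.3. Let the $c_C$ and the initial estimate depend on $\delta$ arbitrarily, and let all these data be independent of the $\xi_j$. With probability $1-O(1/b)$, every call to* Run *reaches* Halt*, the answer is correct, and the last call makes at least $2^m$ flips.*

**Proof.** Suppose that round $s$ begins with an $s$-estimate, and fix a group. Let $\delta^\circ$ be its vector of true values rounded down to the grid. Given the past, the laws of $\hat\delta+\xi$ and $\delta^\circ+\xi$ are within total variation distance $O(M2^{-s}/\eta)=O(1/(\mu b^2))$. So the conditional probability that the input is not good is at most

$$O\big(1/(\mu b^2)\big)+\Pr\nolimits_\xi[\,\delta^\circ+\xi\text{ is not good}\,].$$

This bound and the event of Lemma 4.3 depend on $\delta$ alone. At a total loss of $1/b$, we may therefore take $\delta$ to be uniform. Then $\delta^\circ+\xi$ is within distance $O(M\eta)=O(\Delta)$ of the uniform law on the grid. By Lemma 4.1 and (2), the bound has expectation $O(1/(\mu b^2))$. There are $O(\mu b)$ pairs of a round and a group, so the total failure probability is $O(1/b)$.

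Outside these failures, we argue by induction on $s$. A good input is $s$-accurate, since $2^{-s}+M(2^{-s}+\eta)\le\Delta$. Thus every nonconstant coefficient of $P(\cdot,z^s)$ is within $2\Delta$ of that of $\Phi_{T_s}/\Omega_{T_s}$. By (2), Lemma 4.2 applies to $\Psi=\Omega_{T_s}P(\cdot,z^s)$. So Run with $z^s$ simulates $T_s\ge2^{(s+1)/2}$ steps correctly. This suffices for Solve in the next round and, when $s=b$, for the decider. Lemma 4.3 supplies the next estimate. $\square$

It remains to implement Algorithm 2 by swaps. A *term* is a product $\Gamma F$. Here $\Gamma$, the *guard*, is a possibly empty conjunction of $O(1)$ literals, and $F$ is a real function of a nonempty set of $O(1)$ other Boolean variables. Let $y$ be a distinguished variable. A *$\nu$-realization* of a list of terms is a function

$$E=\text{const}+yP(x,z)+\sum_{\text{terms}}\big(\Gamma\cdot(F+F')+F''\big). \tag{4}$$

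The error $F'$ depends only on the variables of $F$, and $F''$ only on those of $\Gamma$. The sum of the supremum norms of all errors is at most $\nu\le1$. In particular, a term with a false guard has *exactly* no influence on the variables of $F$.

**Lemma 4.5.** *Fix the initial estimate and the random choices of Algorithm 2, and suppose that $|P|\le Z$ for a known $Z=b^{O(1)}$, $Z\ge1$. In polynomial time one can construct a list of terms, with values bounded by $b^{O(1)}$, such that steepest descent on any $\nu$-realization, started at zero, executes Algorithm 2. In calls to* Sign*, $c_\emptyset$ is shifted by a fixed amount of size at most $2\nu$. If every call to* Run *reaches* Halt*, the answer is written in a designated variable and stays there.*

**Proof.** Write Algorithm 2 as a straight-line program of $\ell=b^{O(1)}$ instructions. Its memory bits include the switches and a bit $q$. Each memory bit $u$ has a twin $u^*$. The variables $x_v$, $y$ and one more variable $y'$ have no twins, and for them $u^*$ is omitted below. Each instruction has a working cost $W$ and a goal.

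| Instruction | $W$ | Goal |
|---|---|---|
| clear $u$ | $u+u^*$ | $u=u^*=0$ |
| set $u$ if $g$ | $(u+u^*)(1-2g)$ | $u=u^*=g$ |
| race | $0$ | $y+y'=1$ |
| run | $1-y$ | $\mathrm{Halt}(x)$ |

Here $g$ is a Boolean function of at most two other variables, and $u$ is always cleared before it is set. The first two instructions load constants and evaluate circuits. The calls are implemented as follows.

- *Sign:* load $x$ and $z$, clear $y$ and $y'$, set $q$, race, copy $y$ to memory, clear $q$.
- *Run:* load $x$ and $z$, set $y$, run, copy $x$ to memory.

Introduce position bits $\tau_1,\dots,\tau_{2\ell}$, with $\tau_0=1$ and $\tau_{2\ell+1}=0$, and guards $\Gamma_i=\tau_i(1-\tau_{i+1})$. Instruction $i$ works at position $2i-1$ and is checked at position $2i$. Our terms are $100Z$ times the summands of

$$\begin{aligned}E_0={}&-10\sum_{i=1}^{2\ell}\tau_i+\sum_{i=1}^{\ell}\Gamma_{2i-1}W_i+\tfrac12\,q\,[y+y'\ne1]\\&+100\Big(\sum_{i=1}^{2\ell-1}\tau_{i+1}(1-\tau_i)+\sum_{i=1}^{\ell}\Gamma_{2i}[\text{goal }i\text{ fails}]+\sum_{i=0}^{2\ell}\sum_u\Gamma_i[u\ne u^*]\Big).\end{aligned}$$

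At a working position, the last sum omits the bit being written. The factors $\Gamma_i$ and the factor $q$ in the third summand are the guards.

We maintain three conditions:

- exactly the first $i$ position bits are one, for some $i$;
- twins agree, except that the bit being written may be on its way to the goal;
- at a checking position, the goal holds.

Consider the effect of a flip on $E_0$.

*Case I.* Raising $\tau_{i+1}$ gains at least 8 if $i$ is even or the current goal holds. Otherwise it loses.

*Case II.* Lowering $\tau_i$ loses at least 8. Flipping any other position bit incurs a charge of 100 and loses.

*Case III.* Flipping either copy of a memory bit that is not being written incurs a charge of 100 and loses.

*Case IV.* A flip of a variable being written gains at least $1/2$ towards the goal, and loses at least $1/2$ away from it.

*Case V.* If $q=1$ and $y=y'=0$, raising $y$ or $y'$ gains $1/2$. No remaining flip of $x$, $y$ or $y'$ gains. In particular, changing an argument of $g$ cannot gain, because either $u=u^*=0$ or already $g=1$.

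Changes in $E_0$ are multiples of $1/2$, while a flip changes $E-100ZE_0$ by at most $4Z$. So steepest descent on $E$ never increases $E_0$, and it decreases $E_0$ whenever possible. By the five cases, the program proceeds as written, and a decrease is available except while a run is waiting for Halt or after the program has ended.

While a run is waiting, we have $y=1$ and $q=0$. All terms containing $x$ or $y'$ have false guards. By (4), flipping $y'$ leaves $E$ unchanged, and flipping a bit of $x$ changes $E$ exactly as it changes $P$. All other flips lose. Hence the descent performs Run.

When the race in Case V is decided, the only term with a true guard that contains $y$ or $y'$ is the one guarded by $q$. Raising $y$ rather than $y'$ therefore changes $E$ by

$$P(x,z)+F'(1,0)-F'(0,1),$$

where $F'$ is the error of this one term. It is the same in every call. Steepest descent takes the better flip, so $y$ records the required sign.

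After the last instruction, Cases II and III keep the position and the memory fixed. $\square$

Finally we place the construction on the sphere.

**Lemma 4.6.** *Take the terms of Lemma 4.5, numbers $t_j\in[-1,1]$ for the switches with $t_0=1$, and any $\nu=b^{-O(1)}$. One can construct $n=b^{O(1)}$ nodes in dimension $D=b^{O(1)}$, a number $k$, and a core $\mathcal K\subseteq\mathcal N$ with $k\le|\mathcal K|\le n^{1/4}$. Certain solutions, called normal, correspond to the assignments of the variables. For any $\sigma\in[0,1]$ and any penalties $p_j\ge1$, the $\sigma$-perturbation has the following properties on an event of probability at least $1-1/n$ that depends only on the Gaussian vectors.*

(a) *After scaling, the cost of normal solutions is a $\nu$-realization with $|c_C|\le\nu$ and $\delta_0=1$. For $j\neq0$ and fixed Gaussian vectors, $\delta_j=\psi_j(t_j)$, where $|\psi_j(t)-t|\le\nu$ and $|\psi_j'(t)-1|\le\nu$ on $[-1,1]$.*

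(b) *Every flip is a swap, and every improving swap from a normal solution is a flip.*

(c) *From any start disjoint from $\mathcal K$, Algorithm 1 reaches the normal solution of the zero assignment. The greedy start equals this solution.*

**Proof.** All vectors denoted by $e$ below are distinct coordinate vectors. Create a pair of nodes for each variable $v$, and one extra pair:

$$a_{v,\beta}=\frac{e_v+e_{v,\beta}}{\sqrt2}\quad(\beta=0,1),\qquad o=\frac{e_o+\sqrt3\,e_{o,0}}2,\qquad o'=\frac{e_o+\sqrt3\,e_{o,1}}2 .$$

The inner product is $1/2$ within a variable pair and $1/4$ within the extra pair. Let $k$ be the number of pairs. A normal solution consists of $o$ and the node $a_{v,\beta}$ for each variable $v$ of value $\beta$.

All other nodes are *clients*. A client is described by nonnegative *scores* at the nodes $a_{v,\beta}$ and $o$. Unlisted scores are zero. Take the combination of the $e_{v,\beta}$ and $e_{o,0}$ whose inner products with these nodes are $\kappa$ times the scores, and complete it to a unit vector in a private coordinate. By (1), a client contributes minus its best score in $S$ to the unperturbed cost of a normal solution $S$, up to a constant and the factor $\kappa$. There are four kinds of clients.

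*Term clients.* For a term $\Gamma F$, let $H=1+\max F-\min F$. Create one client for each assignment $\alpha$ to the variables of $F$. It has score $3H$ at each node that falsifies a literal of $\Gamma$. For each variable $v$ of $F$, it has score $2H$ at $a_{v,1-\alpha_v}$ and score $2H-F(\alpha)+\min F$ at $a_{v,\alpha_v}$. Together these clients contribute $\Gamma F$, a constant, and a constant multiple of $\Gamma$. If the guard is nonempty, we cancel that multiple by applying the same construction to a term with an empty guard.

*Switch clients.* For $j\in J_C$, create a client with score 5 at $a_{y,0}$, score 4 at $a_{x_v,0}$ for $v\in C$, score 2 at $a_{z_j,0}$, and score $2-t_j$ at $a_{z_j,1}$. It contributes

$$-5+y(1+2x^C)+t_j\,y\,x^Cz_j .$$

We cancel $y(1+2x^C)$ by a term with guard $y$, or with an empty guard if $C=\emptyset$.

*Reset clients.* Let $H'$ exceed by at least 1 the sum of all scores so far. For each variable $v$, create a client with score $H'$ at $a_{v,0}$ and score $H'+1$ at $o$. The nodes created so far form $\mathcal K$.

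*Padding clients.* Add clients with score 1 at $o$ until $n=|\mathcal K|^4$.

Choose $\kappa=b^{-O(1)}$ so small that the inner products of distinct nodes, apart from those within pairs, sum to at most $1/100$. Two clients have inner product $\kappa^2b^{O(1)}$, so we can also make the sum over pairs of clients at most $\kappa/100$. The choice can be made independently of the $t_j$ and of the constants in the program.

At most $2n$ coordinates are used. By Gaussian tail bounds, with probability at least $1-1/n$ all of the numbers $|\langle g_i,e\rangle|$ for these coordinates, $|\langle g_i,g_j\rangle|$ for $i\neq j$, and $|\|g_i\|^2-1|$ are at most $\zeta=O(\sqrt{\log n/D})$. Then, for $i\ne j$,

$$\langle\tilde i,\tilde j\rangle=\frac{\langle i,j\rangle}{1+\sigma^2}+O(n\zeta). \tag{5}$$

A polynomial $D$ makes this error smaller than any prescribed inverse polynomial. Since unperturbed inner products are nonnegative, penalties $p_j\ge1$ alter a summand of (1) by at most this error. In a normal solution they are inactive.

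(a) In a normal solution, each pair contributes a constant, because its inner product is symmetric. Reset and padding clients are served by $o$.

If the guard of a term client is false, the client is served by a node of a guard variable, and its cost depends only on those variables. If the guard is true, its cost depends only on the variables of $F$. This gives the errors $F''$ and $F'$ in (4).

A switch client has constant cost when $y=0$. Its cost depends on $z_j$ only when $yx^C=1$. Together with its cancelling term, it therefore contributes a constant, a multiple of $yx^Cz_j$, and $y$ times a small function of $(x_v)_{v\in C}$. Expanding these small functions in monomials gives the $c_C$.

If $j(t)$ denotes the switch client for $t_j=t$, the coefficient of $yx^Cz_j$ is

$$\frac{\langle j(t)+\sigma g_j,\ \tilde a_{z_j,0}-\tilde a_{z_j,1}\rangle}{\|j(t)+\sigma g_j\|}.$$

The numerator is $\kappa t/\sqrt{1+\sigma^2}+O(n\zeta)$ and the denominator is $\sqrt{1+\sigma^2}+O(n\zeta)$. Both estimates may be differentiated in $t$, because $j'(t)$ is a bounded vector in the used coordinates. Divide all costs by the coefficient of the unit switch. For a large enough polynomial $D$, we obtain (a).

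(b) Exchanging the two nodes of a variable pair is a flip. Replacing $o$ by $o'$ harms the reset clients and, before perturbation, helps no node. Any other swap leaves a pair without a center and lowers the unperturbed Sim by at least $1/4-1/50$. By (5), these losses survive the perturbation.

(c) Suppose that $S$ consists of padding clients and nodes $a_{v,0}$. Up to $1/100$, the unperturbed Sim of any solution is the sum of the inner products of the pairs with exactly one center. While some variable pair is empty, the best swap therefore replaces a padding client by a node of such a pair. For the same removed client, $a_{v,0}$ is better than $a_{v,1}$, because its reset client outweighs all term and switch clients. Once all variable pairs are occupied, the last padding center is replaced by $o$. All these comparisons have margin at least $\kappa/2$ and survive by (5). The same comparisons, without removals, determine the greedy start. $\square$

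We can now state the main result.

**Theorem 4.7.** *For every $\mathcal L\in\mathrm{PSPACE}$ there is a randomized polynomial-time construction which, from a word $\omega$ of length $m$, produces a set $\mathcal N$ of $n=m^{O(1)}$ unit vectors, a number $k$, a core $\mathcal K\subseteq\mathcal N$ with $k\le|\mathcal K|\le n^{1/4}$, and a node $a$. For every $\sigma\in[0,1]$ and all penalties $p_j\ge1$, the following holds with probability $1-O(1/m)$ over the construction and the $\sigma$-perturbation.*

*From every start disjoint from $\mathcal K$, and from the greedy start, Algorithm 1 makes at least $2^m$ swaps, and its output contains $\tilde a$ if and only if $\omega\in\mathcal L$.*

*The same conclusion holds with probability $1-O(1/m)$ for the random start and for the $k$-means++ start.*

**Proof.** Let $N$ be the number of switches. Draw the $t_j$, $j\neq0$, independently and uniformly from $[-1,1]$, and draw the random choices of Algorithm 2. As the initial estimate, use $\hat c_C=0$ and the $t_j$ rounded to the grid. Apply Lemma 4.5 with $Z=2N+1$. Then apply Lemma 4.6, taking $\nu$ to be a small constant times $\min\{2^{-s_0},1/(bN)\}$. Let $a$ be the node for the value 1 of the answer variable.

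Fix Gaussian vectors in the event of Lemma 4.6. By (b) and (c), Algorithm 1 arrives at the zero assignment and then performs steepest descent on a $\nu$-realization. By Lemma 4.5, it executes Algorithm 2.

We check the hypotheses of Lemma 4.4. By (a), the $\delta_j$ are independent, and each is within total variation distance $O(\nu)$ of the uniform law. Their joint law is thus within $1/b$ of uniform. The initial estimate is an $s_0$-estimate, and $|c_C|\le2^{-s_0}$ even after the shift of $c_\emptyset$. The random choices of Algorithm 2 affect only the instructions that load them. Hence they do not affect $\delta$, the $c_C$ or the shift. Lemma 4.4 now gives the first assertion.

As long as only padding clients have been chosen, every remaining node has cost between $1/2$ and $3/2$. So the random and $k$-means++ starts meet $\mathcal K$ with probability $O(k|\mathcal K|/n)=O(n^{-1/2})=O(1/m)$. $\square$

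Polynomially many bits of precision suffice for this construction. The form (4) uses only the symmetry of the distances and the gaps between scores. Compute the distances accurately enough that each $\delta_j$ changes by at most $2^{-3b}$. In Lemma 4.3, the marks and dithers then move by $O(M2^{-3b})=o(\gamma)$, which is absorbed by the slack in the bound $3\gamma$. Lemma 4.4 only needs $\hat\delta-\delta^\circ=O(2^{-s})$.

**Corollary 4.8.** *Fix a rational $\sigma\in[0,1]$ and one of the three starts of Section 3.*

(i) *For infinitely many $n$, there is a fixed set of $n$ nodes on whose $\sigma$-perturbation Algorithm 1 makes $2^{n^{\Omega(1)}}$ swaps with probability $1-o(1)$, even without penalties.*

(ii) *Suppose that, for every instance, some fixed randomized polynomial-time algorithm computes the output of Algorithm 1 from the $\sigma$-perturbation and the start, with overall success probability at least $2/3$. Then $\mathrm{BPP}=\mathrm{PSPACE}$.*

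(iii) *With penalties in $\{1/2,1\}$, dimension $(\log n)^{O(1)}$ suffices for $n^{\log n}$ swaps with probability $1-o(1)$.*

**Proof.** For (i), fix the random choices of the construction by averaging. For (ii), sample the instance, its perturbation and the start, and test whether the predicted output contains $\tilde a$. This decides $\mathcal L$ with probability $2/3-O(1/m)$.

For (iii), take $m=\lceil\log^2n\rceil$ and keep the core, with penalty 1. Replace the padding by $n-|\mathcal K|$ unit vectors in $O(\log n)$ new coordinates, with pairwise inner products at most $1/10$ and penalty $1/2$. In dimension $m^{O(1)}\log n$, with high probability every inner product is accurate to any prescribed inverse polynomial in $m$, up to the factor $1+\sigma^2$. Then a padding node is penalized unless it is a center. Up to a constant, the cost is minus the part of Sim coming from the core, plus $1/2$ for each padding center. This extra charge only favors replacing padding centers by core nodes, so the proof of Lemma 4.6 and the estimate for the random starts still apply. $\square$

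## 5. Conclusions.

For Sph-$k$-MP, neither Gaussian noise nor a standard initialization can replace the stopping rule in single-swap local search. On perturbed data, the exact algorithm can still perform any polynomial-space computation, whereas Lloyd's algorithm for $k$-means becomes polynomial. The result concerns the output of the best-swap rule. It does not affect the approximation guarantee of [19], and it does not say that finding some local optimum is hard. Our construction needs growing $k$ and $D$, and the exponent in $2^{n^{\Omega(1)}}$ is small. It would be interesting to know whether the same self-calibration is possible in fixed dimension or under a random pivot rule.
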